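# Resource-Aware Cost Sharing beyond Pure Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how efficient cost-sharing protocols can be when the players randomize or learn. We consider symmetric games with positive concave costs and a finite universe of players. Our main result is a resource-aware protocol with overcharging that induces a unique coarse correlated equilibrium, whose total charge is at most 4 times the optimal cost. This holds on every network, even with weighted players. For games with at most $n$ unit-weight players, we then determine how much overcharging is needed. If no edge may collect more than $\beta$ times its cost, the best price of anarchy (PoA) for mixed or coarse correlated equilibria lies between $n/\beta$ and $\max\{4,n/\beta+1\}$. The lower bound holds on parallel links, even for protocols that know the active players. In particular, no budget-balanced protocol has mixed PoA below $n$, and the Never-Walk-Alone protocol, whose pure PoA is $2+\varepsilon$, has mixed PoA $\Omega(n)$.

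## 1 Introduction

In a network cost-sharing game [1, 3], each player selects a path, and a protocol divides the cost of every edge among its users. A *resource-aware* protocol [5, 6] may be tailored to the network, but each edge sees only its own users. Christodoulou, Gkatzelis, Latifian and Sgouritsa [4] showed that this information goes a long way in symmetric games with concave costs. Their Never-Walk-Alone protocol uses overcharging and has PoA at most $2+\varepsilon$ on directed acyclic graphs, and at most $1+\varepsilon$ when two or more players are present. On series-parallel graphs with strictly concave costs, they obtain PoA 1 without overcharging.

These guarantees concern pure equilibria. Both proofs show that, whenever two different paths are in use, some player wants to move onto another player's path. To make such a move she has to know where that player is. If the others randomize, every path she might try may be empty most of the time. This leads to our question: *which guarantees are possible when the players randomize, and how much overcharging do they require?*

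We consider mixed Nash equilibria and, more generally, coarse correlated equilibria, which describe the long-run play of no-regret learners. To our knowledge, the best previous bound for either concept in this setting is the bound of $n$ given by equal sharing.

**The amount of overcharging.** The results of [4] distinguish between protocols that overcharge and protocols that do not. We use a finer scale, and call a protocol *$\beta$-bounded* if no edge ever collects more than $\beta$ times its cost. Budget-balance is the case $\beta=1$. As in [4], all charges count toward the cost of an equilibrium, while the optimum is measured with the true costs.

### 1.1 Our Results

Throughout, games are symmetric, the universe of players is finite, and every used edge has a positive cost.

Our main result, for **concave cost functions**, is the *Buy-a-Round* protocol (Section 4). Every game it induces has exactly one coarse correlated equilibrium. This equilibrium is pure, and its total charge is at most 4 times the optimum. The network may have cycles or be replaced by any family of resource sets, and the players may have weights. For subadditive costs the bound is 8. On graphs with cycles we know of no earlier constant bound, even for pure equilibria.

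For **bounded overcharging**, we determine the best PoA up to an additive constant in all three information models discussed in [4]. The table is for concave costs and at most $n$ unit-weight players, in the worst case over networks and universes. It holds for every $\beta\ge1$, for both mixed and coarse correlated equilibria.

| $\beta$-bounded protocols | Lower bound | Upper bound |
|---|---|---|
| Oblivious | $n$ | $n$ |
| Resource-aware | $n/\beta$ | $\max\{4,\ n/\beta+1\}$ |
| Omniscient | $n/\beta$ | $\max\{4,\ n/\beta+1\}$ |

Thus neither information alone nor overcharging alone improves on equal sharing. A constant PoA requires both knowledge of the network and $\beta=\Omega(n)$.

For **unlimited overcharging**, we show that 4 is optimal among ordered protocols, a class that includes ours (Section 5.3). We also show that no stable resource-aware protocol extends the pair of guarantees of Never-Walk-Alone to coarse correlated equilibria.

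Finally, the optimality result of [4] for **convex cost functions** on series-parallel graphs does extend, at a loss of a factor $1+\varepsilon$ (Section 6).

## 2 Related Work

The closest work is [4], together with the results of Christodoulou, Gkatzelis and Sgouritsa [5] for parallel links. Resource-aware protocols were introduced by Christodoulou and Sgouritsa [6]. Chen, Roughgarden and Valiant [3] and von Falkenhausen and Harks [14] studied oblivious and omniscient protocols. Charging players incrementally in a fixed order goes back to Moulin [11] and is central to [3].

Our protocol uses the folklore doubling strategy for online bidding; see Chrobak, Kenyon, Noga and Young [7]. The idea of making a doubling algorithm the equilibrium of a resource-aware protocol is due to Gkatzelis, Pountourakis and Sgouritsa [9], and our capacities are defined like theirs. They work on parallel links and assume either two known participants or known arrival probabilities. Gkatzelis, Kollias, Sgouritsa and Tan [8] extend the approach to series-parallel graphs, and obtain PoA 4 given a correct prediction of the number of players. Both papers allow more general costs than we do, and both analyze pure equilibria. Our contribution is a system of prices that enforces doubling by iterated dominance, on any network and with no information about participation.

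Obtaining a unique outcome by treating agents unequally is a familiar idea in contract theory [13, 15]. The inefficiency caused by randomizing over identical links goes back to Koutsoupias and Papadimitriou [10]. Blum, Hajiaghayi, Ligett and Roth [2] and Roughgarden [12] showed that many pure PoA bounds extend to no-regret play. Our lower bounds show that the bounds of [4] for concave costs do not.

## 3 Preliminaries

A *network* consists of a finite set $E$ of edges, a nonempty family $\mathcal P$ of nonempty subsets of $E$ called *paths*, and a cost function $c_e$ for each edge. The main example is the family of simple $s$–$t$ paths of a directed or undirected graph.

There is a finite universe $\mathcal N$ of players with weights $w_i>0$, and we write $w(A)=\sum_{i\in A}w_i$. A game is given by a nonempty set $N\subseteq\mathcal N$ of active players. In a profile $\mathbf S$, each $i\in N$ chooses a path $S_i\in\mathcal P$. The load $\ell_e(\mathbf S)$ is the total weight of the users of $e$. The cost of $\mathbf S$ is $C(\mathbf S)=\sum_e c_e(\ell_e(\mathbf S))$, and its minimum over all profiles is $\mathrm{OPT}(N)$.

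**Cost Functions.** Each $c_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is non-decreasing, with $c_e(0)=0$ and $c_e(x)>0$ for $x>0$. Concave or convex functions given on the integers are interpolated linearly. A function is *subadditive* if $c(x+y)\le c(x)+c(y)$. If $c$ is concave, then $c(x)/x$ is non-increasing, so $c$ is subadditive.

**Protocols.** A protocol assigns a finite share $\xi_{ie}(\mathbf S)\ge0$ to each user $i$ of each edge $e$, with $\sum_i\xi_{ie}(\mathbf S)\ge c_e(\ell_e(\mathbf S))$. It is *$\beta$-bounded* if this sum is always at most $\beta c_e(\ell_e(\mathbf S))$. Player $i$ pays $\xi_i(\mathbf S)=\sum_{e\in S_i}\xi_{ie}(\mathbf S)$, and the total charge is $\hat C(\mathbf S)=\sum_i\xi_i(\mathbf S)$.

**Information.** The shares of an *oblivious* protocol depend only on the cost function of the edge and the set of its users. Those of a *resource-aware* protocol may also depend on the network. Those of an *omniscient* protocol may further depend on $N$ and on the whole profile. All three know the universe and its weights.

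**Equilibria.** A distribution over profiles is a *coarse correlated equilibrium* (CCE) if
$$\mathbb E[\xi_i(\mathbf S)]\le\mathbb E[\xi_i(P,\mathbf S_{-i})]\qquad\text{for all } i\in N,\ P\in\mathcal P.$$
A CCE that is a product distribution is a *mixed equilibrium*, and one supported on a single profile is a *pure equilibrium*. A protocol is *stable* if each of its games has a pure equilibrium.

**Price of Anarchy.** The *ratio* of an equilibrium is $\mathbb E[\hat C(\mathbf S)]/\mathrm{OPT}(N)$. The *pure*, *mixed* and *coarse* PoA are the suprema of this ratio over the corresponding equilibria of all games under consideration. Each of the three is at most the next. All our results concern exact equilibria.

## 4 General Networks with Concave Cost Functions

We first compare the optimum with solutions that use one path (Section 4.1) and give a uniqueness criterion for ordered protocols (Section 4.2). Section 4.3 presents the protocol and the main theorem, and Section 4.4 adapts it to bounded overcharging.

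### 4.1 Single-Path Solutions

Let $c_P(x)=\sum_{e\in P}c_e(x)$ and $\phi(x)=\min_{P\in\mathcal P}c_P(x)$. The function $\phi$ is non-decreasing. For unit weights on graphs, the first part of the next lemma is Lemma 1 of [4].

**Lemma 1.** *For concave costs, $\phi(w(N))=\mathrm{OPT}(N)$. For subadditive costs, $\phi(w(N))\le2\,\mathrm{OPT}(N)$.*

*Proof.* Let $W=w(N)$ and $0<x\le W$. Concavity gives $c_e(x)\ge\frac xWc_e(W)$, so every profile satisfies
$$C(\mathbf S)\ge\sum_e\frac{\ell_e(\mathbf S)}Wc_e(W)=\sum_{i\in N}\frac{w_i}Wc_{S_i}(W)\ge\phi(W).$$
Placing everyone on the best single path attains this bound. For subadditive costs, $c_e(W)\le\lceil W/x\rceil c_e(x)\le\frac{2W}xc_e(x)$, and the same calculation loses a factor of 2. ∎

### 4.2 Ordered Protocols

**Definition 2** (Ordered Protocol). A resource-aware protocol is *ordered* if there is an order of $\mathcal N$ such that the share of each player on each edge depends only on which of her predecessors use that edge.

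**Lemma 3.** *Consider a game induced by an ordered protocol, and a profile $\mathbf S^*$. Suppose that, for every $i$, the path $S^*_i$ is her unique cheapest path when her predecessors follow $\mathbf S^*$. Then $\mathbf S^*$ is a pure equilibrium and is the only CCE. Moreover, every maximal sequence of improving moves ends at $\mathbf S^*$.*

*Proof.* The hypothesis makes $\mathbf S^*$ a pure equilibrium. Take any CCE, and assume inductively that the predecessors of $i$ follow $\mathbf S^*$ with probability 1. Then switching to $S_i^*$ strictly helps $i$ in every profile of the support with $S_i\ne S_i^*$, and changes nothing in the other profiles. Hence $S_i=S_i^*$ with probability 1.

An improving move leaves the payments of the mover's predecessors unchanged, so it decreases the vector of payments lexicographically. A maximal sequence of such moves therefore ends at a pure equilibrium, which must be $\mathbf S^*$. ∎

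### 4.3 An Ordered Protocol with Constant PoA

The protocol divides the players into rounds whose budgets double. Each round has a designated path, and its first player pays for the whole round.

The difficulty is that the designated paths overlap, so an edge cannot tell which round is in progress. A player might then assemble a cheap path from pieces meant for different rounds. We let each edge quote the price of the next round in which it expects to be used. An edge that is wrong about the current round can then only be too expensive.

**Rounds.** The protocol has a parameter $B\ge\max_{i\in\mathcal N}w_i$. Let
$$\phi_0=\phi\Big(\min_{i\in\mathcal N}w_i\Big),\qquad r=\Big\lfloor\log_2\frac{\phi(B)}{\phi_0}\Big\rfloor,\qquad T_j=2^{j-r}\phi(B)\quad(0\le j\le r).$$
Thus $\phi_0\le T_0<2\phi_0$. Let $\Lambda$ consist of $B$ and all numbers $w(A)\le B$ with $\emptyset\ne A\subseteq\mathcal N$. The *capacity* of round $j$ is
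$$k_j=\max\{x\in\Lambda:\phi(x)\le T_j\}.$$
The capacities are non-decreasing, $k_r=B$, and $k_j<B$ for $j<r$. Let $P_j$ be a path with $c_{P_j}(k_j)=\phi(k_j)$.

To break ties, let $\eta_j=\eta(|E|+1)^j$ and $H=\sum_{j=0}^{r+1}\eta_j$, where $\eta>0$ is small enough that $|E|H\le\phi_0/2$.

**Seating.** Order the universe by non-decreasing weight, with a fixed order among equal weights. Let $R$ be a set of rounds that contains $r$. To *seat* a set of players in $R$, process them in order and put each in the lowest round of $R$ that accepts her. A round $j<r$ accepts a player if its total weight, including hers, would be at most $k_j$. Round $r$ accepts everyone.

**Buy-a-Round Protocol.** Edge $e$ seats its users in $R_e=\{j:e\in P_j\}\cup\{r\}$. An empty round has bill 0. If round $j$ holds weight $x>0$, its bill is
$$c_e(\max\{x,k_j\})+\begin{cases}\eta_j&\text{if } e\in P_j,\\ \eta_{r+1}&\text{if } j=r\text{ and } e\notin P_r.\end{cases}$$
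Each user pays the increase in the bill of her round at the moment she is seated.

The protocol is resource-aware and ordered, and its shares are nonnegative. For the rest of this section the costs are subadditive. Each bill is at least $c_e(x)$, so the bills together cover the cost of the edge.

A player seated in round $j$ has $w_i\le k_j$. Hence the first player of a round pays $c_e(k_j)$ plus the tie-breaking term. Any later player pays at most $c_e(w_i)\le c_e(k_j)$, by subadditivity and the inequality $\max\{x+w_i,k_j\}\le\max\{x,k_j\}+w_i$.

Now fix $N$. The *global seating* is obtained by seating $N$ in $\{0,\dots,r\}$. Let $j(i)$ be the round of player $i$ in this seating, and let $x_j$ be the total weight in round $j$. Define $\mathbf S^*$ by $S_i^*=P_{j(i)}$.

The function $j(\cdot)$ is non-decreasing along the order. Indeed, a round that rejects a player also rejects all later players, since they are at least as heavy.

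The next lemma shows that each edge reconstructs its own part of the global seating.

**Lemma 4.** *If the first $q$ players of $N$ follow $\mathbf S^*$, then each such player $h$ is seated in round $j(h)$ on every edge she uses.*

*Proof.* Suppose the claim holds for the predecessors of $h$, and let $e\in P_{j(h)}$. Just before $h$ is seated, every round $j$ with $e\in P_j$ holds the same players on $e$ as in the global seating. Every round $j\in R_e$ below $j(h)$ has $j<r$, and hence $e\in P_j$. These rounds reject $h$, as they do globally, and round $j(h)$ accepts her. ∎

**Lemma 5.** *If the predecessors of $i$ follow $\mathbf S^*$, then $S_i^*$ is her unique cheapest path.*

*Proof.* Let $j=j(i)$. On an edge $e\in P_j$, Lemma 4 seats $i$ in round $j$, so she pays at most $c_e(k_j)+\eta_j$.

Consider an edge $e\notin P_j$. By Lemma 4, the rounds of $R_e$ below $j$ hold the same players as in the global seating, so they reject $i$. There are two possibilities.

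- She is seated in a round $j'>j$. This round is empty, because no predecessor has a round above $j$.
- She is seated in round $j=r$. This round is empty on $e$, because its global members use $P_r$, which avoids $e$.

In both cases she pays at least $c_e(k_j)+\eta_{j+1}$.

Let $Q\ne P_j$ be a path. Since costs are positive and $P_j$ minimizes $c_P(k_j)$, the path $Q$ is not a subset of $P_j$. Switching from $P_j$ to $Q$ therefore raises her payment by at least
$$\sum_{e\in Q\setminus P_j}\big(c_e(k_j)+\eta_{j+1}\big)-\sum_{e\in P_j\setminus Q}\big(c_e(k_j)+\eta_j\big)\ \ge\ c_Q(k_j)-c_{P_j}(k_j)+\eta_{j+1}-|E|\eta_j\ >\ 0.\qquad∎$$

It remains to bound the total charge.

**Lemma 6.** *If $x_r\le B$, then $\hat C(\mathbf S^*)\le4\phi(w(N))$. Otherwise, $\hat C(\mathbf S^*)\le\phi(B)+c_{P_r}(x_r)-\phi_0/2$.*

*Proof.* By Lemma 4 and the choice of $\eta$,
$$\hat C(\mathbf S^*)\le\sum_{j:\,x_j>0}c_{P_j}(\max\{x_j,k_j\})+\frac{\phi_0}2.$$
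A term with $x_j\le k_j$ equals $\phi(k_j)\le T_j$. The second claim follows because $\sum_{j<r}T_j=T_r-T_0\le\phi(B)-\phi_0$.

Suppose that $x_r\le B$, and let $J$ be the last nonempty round. Then
$$\hat C(\mathbf S^*)\le2T_J-T_0+\phi_0/2\le2T_J,$$
so it suffices to show that $\phi(w(N))>T_J/2$.

For $J=0$ this follows from $T_0<2\phi_0$. For $J\ge1$, round $J-1$ rejected some player, so $w(N)>k_{J-1}$. Then $x=\min\{w(N),B\}$ belongs to $\Lambda$ and exceeds $k_{J-1}$. By the maximality of $k_{J-1}$, we get $\phi(w(N))\ge\phi(x)>T_{J-1}=T_J/2$. ∎

**Theorem 7.** *Consider any network with positive subadditive costs and any finite universe of weighted players. With $B=w(\mathcal N)$, every game induced by the Buy-a-Round protocol has a unique CCE, and this CCE is pure. The coarse PoA is at most 8, and at most 4 if the costs are concave.*

*Proof.* Lemmas 3 and 5 show that $\mathbf S^*$ is the unique CCE. Since $x_r\le B$, the bounds follow from Lemmas 1 and 6. ∎

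### 4.4 Bounded Overcharging

A smaller value of $B$ limits how much an edge collects in advance. In exchange, the last round may overflow.

**Theorem 8.** *Let $\beta\ge1$. For any network with positive concave costs and any finite universe of unit-weight players, there is a stable $\beta$-bounded resource-aware protocol under which, for every $n$, every CCE of an $n$-player game has ratio at most $\max\{4,n/\beta+1\}$.*

*Proof.* For $\beta=1$, use equal sharing, which induces congestion games and is therefore stable. A player can guarantee a payment of at most $\phi(1)$ by choosing a path that minimizes $c_P(1)$. Every CCE thus has expected charge at most $n\phi(1)\le n\,\mathrm{OPT}(N)$.

For $\beta>1$, use Buy-a-Round with
$$B=\max\Big\{1,\ \Big(1-\frac1{2|\mathcal N|}\Big)\beta\Big\}<\beta,$$
and take $\eta$ small enough that also $H\le(\beta-B)\min_ec_e(1)$. Here $\phi_0=\phi(1)$, and concavity gives $\phi(B)\le B\phi_0$. Hence $r+1\le2^r\le B$.

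**The protocol is $\beta$-bounded.** Suppose that, in an arbitrary profile, edge $e$ has $\ell$ users in $t+1$ nonempty rounds. Then $t+1\le\min\{\ell,B\}$. The capacities of rounds below $r$ are integers, so each of the first $t$ nonempty rounds is full. Apart from its tie-breaking term, each of them has a bill of at most $c_e(\ell)$. The corresponding bound for the last nonempty round is
$$c_e(\max\{\ell,B\})\le\max\{1,B/\ell\}\,c_e(\ell)\le\frac B{t+1}c_e(\ell).$$
Since $t+1\le B$, we have $t+B/(t+1)\le B$. The edge therefore collects at most $Bc_e(\ell)+H\le\beta c_e(\ell)$.

**The equilibrium is efficient.** Again $\mathbf S^*$ is the unique CCE. If $x_r\le B$, its ratio is at most 4. Otherwise $n\ge x_r>B$, and concavity gives $c_{P_r}(x_r)\le(n/B)\phi(B)$. By the choice of $B$,
$$\Big(\frac nB-\frac n\beta\Big)\phi(B)\le n\Big(1-\frac B\beta\Big)\phi_0\le\frac{\phi_0}2.$$
Lemmas 6 and 1 now yield $\hat C(\mathbf S^*)\le(1+n/\beta)\phi(B)\le(1+n/\beta)\mathrm{OPT}(N)$. ∎

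## 5 Parallel Links with Concave Cost Functions

We now turn to lower bounds, all of which use parallel links and unit weights. Section 5.1 shows that Theorem 8 is tight up to an additive constant. Section 5.2 shows that knowledge of the network is necessary. Section 5.3 places the best coarse PoA of stable resource-aware protocols with unlimited overcharging between 1.27 and 4. We do not determine its exact value.

### 5.1 Protocols with Bounded Overcharging

The idea is to offer so many equivalent links that nobody can be made to pay much in expectation. Then nobody is willing to be the first user of the link that everyone should share. The argument needs a bound only on individual shares, which is weaker than $\beta$-boundedness.

**Theorem 9.** *For all $n\ge1$, $\beta\ge1$ and $\delta>0$, there is a parallel-link network with strictly concave costs with the following property. If a protocol, even an omniscient one, always satisfies $\xi_{ie}(\mathbf S)\le\beta c_e(\ell_e(\mathbf S))$, then every $n$-player game has a mixed equilibrium of ratio at least $(1-\delta)n/\beta$.*

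*Proof.* Let $0<\theta<1$. Take $m$ links of cost $\ell^{1-\theta}$ and one link $f$ of cost $K\ell^\theta$, where
$$K=\beta\Big(1+\frac{n-1}m\Big).$$
Keep the shares that the protocol prescribes for this network, but forbid the players to use $f$. By Nash's theorem, the restricted game has a mixed equilibrium $\sigma$.

A player who picks one of the $m$ links uniformly at random meets an expected load of $1+(n-1)/m$, including herself. Her share at load $\ell$ is at most $\beta\ell$, so this choice costs her at most $K$ in expectation. Hence every player's expected payment in $\sigma$ is at most $K$. On $f$ she would be alone and would pay at least $K$. Thus $\sigma$ is also an equilibrium of the unrestricted game.

Every profile that avoids $f$ costs at least $n^{1-\theta}$, whereas $\mathrm{OPT}(N)\le Kn^\theta$. The ratio of $\sigma$ is therefore at least $n^{1-2\theta}/K$, which tends to $n/\beta$ as $\theta\to0$ and $m\to\infty$. ∎

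**Corollary 10.** *Over games with at most $n$ players on parallel links with strictly concave costs, every budget-balanced protocol has mixed PoA at least $n$. The Never-Walk-Alone protocol has mixed PoA at least $n/(2+\varepsilon)$, where $\varepsilon>0$ accounts for its arbitrarily small perturbation of the costs.*

*Proof.* The first claim is the case $\beta=1$. Never-Walk-Alone first perturbs the costs to break ties. It then charges each user $2c_e(\ell)$, or $c_e(\ell)/(\ell-1)$ with $\ell\ge2$, or an amount below $c_e(1)$ [4, Section 4.3]. So Theorem 9 applies with $\beta=2+\varepsilon$. ∎

### 5.2 Oblivious Protocols

An oblivious protocol treats identical links identically, and no amount of overcharging compensates for this. The following bound is matched by equal sharing, as in the proof of Theorem 8.

**Theorem 11.** *Fix $n$ and $\delta>0$, and let the universe be sufficiently large. Over games with at most $n$ players on parallel links with concave costs, every oblivious protocol has mixed PoA at least $n/(1+\delta)$, even with unlimited overcharging.*

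*Proof.* Let $p_i\ge1$ be the payment of $i$ when she is alone on a link of cost $c(\ell)=\ell$. If some $p_i$ exceeds $n$, the game with that player and one such link proves the claim. Otherwise, the pigeonhole principle gives a set $N$ of $n$ players and a number $p\geq 1$ with $p\le p_i\le(1+\delta)p$ for all $i\in N$. Let $L$ be the largest share that such a link charges when its users belong to $N$.

Take $m$ of these links and one link of constant cost $K=(1+\delta)p+L(n-1)/m$. Let each player of $N$ choose one of the $m$ links uniformly and independently. For each player, these links all have the same expected price, which lies between $p(1-(n-1)/m)$ and $K$. This is therefore a mixed equilibrium. Its ratio is at least $np(1-(n-1)/m)/K$, which tends to $n/(1+\delta)$ as $m\to\infty$. ∎

### 5.3 Protocols with Unlimited Overcharging

An ordered protocol defines an online algorithm, so it inherits the lower bound for online bidding. The proofs of the next two theorems are in the appendix.

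**Theorem 12.** *For every $\rho<4$, there are a parallel-link network with concave costs and a finite universe for which every ordered protocol has pure PoA greater than $\rho$.*

Never-Walk-Alone is not ordered, which is how it escapes this bound for pure equilibria. For coarse correlated equilibria, however, no stable resource-aware protocol has ratio $2+\varepsilon$ with one player and $1+\varepsilon$ with more, when $\varepsilon$ is small.

**Theorem 13.** *Let $\alpha\ge1$ and $\rho>1$ satisfy $(1+\alpha)\rho^2(\rho-1)<1$. There are four parallel links with concave costs and a finite universe for which every stable resource-aware protocol has either a one-player equilibrium of ratio greater than $\alpha$, or a CCE with at least two players of ratio greater than $\rho$.*

The condition holds for $(\alpha,\rho)=(2.4,\,1.2)$ and for $\alpha=\rho=1.27$.

## 6 Series-Parallel Graphs with Convex Cost Functions

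The incremental protocol charges the $q$-th user of edge $e$ the amount $c_e(q)-c_e(q-1)$. In symmetric unit-weight games on series-parallel graphs with convex costs, all its pure equilibria are optimal [4, Section 7.1]. This protocol is ordered, so breaking ties is enough to extend its guarantee.

**Proposition 14.** *Let $\varepsilon>0$. For symmetric unit-weight games on series-parallel graphs with positive convex costs, there is a stable $(1+\varepsilon)$-bounded resource-aware protocol with coarse PoA at most $1+\varepsilon$.*

*Proof.* Apply the incremental protocol to $c'_e(\ell)=c_e(\ell)+z_e\ell$, where $0<z_e\le\varepsilon c_e(1)$. By convexity, $c_e\le c'_e\le(1+\varepsilon)c_e$ at integer loads.

For fixed loads of a player's predecessors, a tie between two distinct paths is a nontrivial affine equation in $z$. There are finitely many such equations, so we can choose $z$ to violate all of them. Lemma 3 then applies to the profile in which the players choose their cheapest paths in order. This profile is the unique CCE, and it is optimal for $c'$ by the result just quoted. ∎

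## A Deferred Proofs

### A.1 Proof of Theorem 12

Assume that $\rho>1$, and choose $\gamma>1$ with $\lambda=\rho\gamma^2<4$. Take $m$ links, where $m$ is chosen below, with costs
$$c_t(\ell)=\gamma^t+\ell M^{-2t-1}\qquad(\ell>0,\ 1\le t\le m).$$
Here $M$ is an integer with $M>\rho\gamma^{m+1}$ and $1/M\le\gamma-1$. The universe has $M^{2m}$ players.

Let the players choose in the protocol's order, each taking a cheapest link given the choices of her predecessors. Since the protocol is ordered, every prefix of this sequence is a pure equilibrium of its own game. Suppose that all these equilibria have ratio at most $\rho$.

For the first $M^{2t}$ players, the optimum is at most $\gamma^t+1/M\le\gamma^{t+1}$. Serving them only on links of index below $t$ would cost at least $M>\rho\gamma^{t+1}$. So one of them uses a link of index at least $t$.

Let $t_1<\dots<t_s=m$ be the successive values of the largest index in use. Put $t_0=0$, $\sigma_0=0$ and $\sigma_i=\sum_{h=1}^i\gamma^{t_h}$. For $0\le i<s$, the first $M^{2(t_i+1)}$ players use all of the links $t_1,\dots,t_{i+1}$, so $\sigma_{i+1}\le\rho\gamma^{t_i+2}$. That is,
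$$\sigma_1\le\lambda,\qquad\sigma_{i+1}\le\lambda(\sigma_i-\sigma_{i-1})\quad(1\le i<s).$$

We finish with the argument of [7, Lemma 3], credited there to Azar. The ratios $y_i=\sigma_{i+1}/\sigma_i$ exceed 1, and $y_1\le\lambda$. For $i\ge2$,
$$y_i\le\lambda\Big(1-\frac1{y_{i-1}}\Big)\le\frac\lambda4\,y_{i-1}.$$
Hence $s\le s_0$ for some $s_0$ that depends only on $\lambda$. It follows that $\gamma^m\le\sigma_s\le\lambda^{s_0}$, which is false for large $m$. ∎

### A.2 Proof of Theorem 13

By the assumption on $\alpha$ and $\rho$, we can choose numbers with
$$F_0=1,\qquad F_1>1+\alpha,\qquad F_2>\rho F_1,\qquad F_3>\rho F_2,\qquad(\rho-1)F_3<1.$$
Let $M\ge2$ be an integer large enough that
$$\alpha(1+1/M)\le F_1-1,\qquad M>\rho F_3,\qquad F_{j+1}>\rho(F_j+1/M)\ \text{ for } j=1,2.$$
For $\ell>0$, let $c_j(\ell)=F_j+\ell M^{-2j-1}$ for $j=0,1,2$, and let $c_3(\ell)=F_3$. The universe has $M^6+M^2$ players. Every game has $\mathrm{OPT}\le F_3$, so
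$$\mathrm{OPT}+1>\rho\,\mathrm{OPT}.\tag{1}$$
Suppose that some stable resource-aware protocol avoids both alternatives of the theorem.

**Link 0 is cheap for a lone user.** When $i$ is the only active player, her cheapest link charges at most $\alpha(1+1/M)\le F_1-1$. Links 1, 2 and 3 each charge at least $F_1$. Her payment $p_i$ when alone on link 0 therefore satisfies $p_i\le F_1-1$.

**Pure equilibria use one link.** Suppose that a profile uses links $j<j'$. Moving all users of $j$ to $j'$ saves at least $F_j\ge1$, because $j'$ has the smaller slope. By (1), the profile is not an equilibrium.

**Three equilibria.** For $j\le2$, link $j$ costs more than $M>\rho F_3$ when it has at least $M^{2j+2}$ users, so no equilibrium loads it that heavily.

With $M^2$ players, this excludes link 0. The optimum is at most $F_1+1/M$, which excludes links 2 and 3. Hence the pure equilibrium puts everyone on link 1. In the same way, with $M^4$ players it puts everyone on link 2.

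Let $D$ be a largest set of players for which placing everyone on link 2 is an equilibrium. Then $M^4\le|D|<M^6$. Choose a set $A$ of $M^2$ players disjoint from $D$. The game with players $A\cup D$ has too many players for link 0 or link 1, and link 2 is excluded by the maximality of $D$. Its pure equilibrium $\mathbf Y$ therefore puts everyone on link 3.

Let $\mathbf X$ be the profile of this game with $A$ on link 1 and $D$ on link 2. Since the protocol is resource-aware, each player pays in $\mathbf X$ what she pays in the equilibrium of her own group. Link 0 is empty in the equilibria of $A$, of $D$ and of $A\cup D$. Hence player $i$ pays at most $p_i$ in both $\mathbf X$ and $\mathbf Y$.

**An expensive CCE.** Play $\mathbf X$ with probability $1/F_1$ and $\mathbf Y$ otherwise. Player $i$ pays at most $p_i$ in expectation, and none of her deviations helps.

- On link 0 she is always alone and pays $p_i$.
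- On link 1 or 2 she is alone whenever $\mathbf Y$ is drawn. She therefore pays at least $(1-1/F_1)F_1\ge p_i$ in expectation.
- Moving to link 3 changes nothing in $\mathbf Y$, and costs her at least $F_3\ge p_i$ in $\mathbf X$.

This distribution is thus a CCE. Moving $A$ to link 2 shows that $C(\mathbf X)\ge\mathrm{OPT}+F_1$, so the expected charge is at least $\mathrm{OPT}+1$. By (1), its ratio exceeds $\rho$, a contradiction. ∎
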